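# On the Evaluation Complexity of Nonconvex Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regularization method of order $p$ is introduced for computing first-order Nash equilibria of constrained nonconvex games in which $m$ players interact through a $d$-dimensional average. The costs are assumed to be bounded below, to have $\beta$-Hölder derivatives of order $p$ with $q=p+\beta\ge 2$, and to be Lipschitz, together with their gradients, with respect to the average. For fixed $d$ and $\varepsilon\ge C/m$, precision $\varepsilon$ is reached with $\varepsilon^{-\frac{q}{q-1}\max\{1,(d-1)/2\}}$ evaluations of each cost function, up to constant and logarithmic factors, whatever the number of variables. This exponent is optimal, also for randomized methods. For $d\le 3$ it is the exponent of scalar minimization. For $\varepsilon\le c/m$, no bound independent of the number of variables exists.

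## 1 Introduction

Aggregative games are standard models for markets, congestion, and the sharing of resources [17, 20]. Each of $m$ players chooses a feasible point $x_j$, which contributes a vector $a_j(x_j)\in\mathbb R^d$ to an average, and pays

$$f_j(x_j,\hat z),\qquad\text{where}\qquad \hat z=\frac1m\sum_{l=1}^m a_l(x_l). \tag{1}$$

The number of variables of a player may be very large, while $d$ is often small. When costs or constraints are nonconvex, even one player cannot be expected to find a global minimizer. One then looks for a first-order equilibrium, or quasi-Nash equilibrium [21], at which every player satisfies the KKT conditions of its own problem.

For minimization, the cost of approximate KKT points is well understood. If the derivatives of order $p$ are $\beta$-Hölder and $q=p+\beta$, regularization methods reach precision $\varepsilon$ with $O(N)$ evaluations, where

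$$N=\varepsilon^{-\frac{q}{q-1}}. \tag{2}$$

See [3, 7, 18, 19], and [6] for lower bounds. Calderón, Diniz-Ehrhardt, and Martínez [5] proved the same bound for constrained multiobjective optimization, and ended their paper by predicting that this type of analysis would reach equilibrium problems. The obstacle is that these proofs rely on a function that decreases at every iteration, and a game has no such function. General games contain Brouwer's fixed point problem, whose evaluation complexity is exponential in the number of variables [13].

In this paper we determine the evaluation complexity of (1), up to logarithmic factors, for $q\ge2$ and under the smoothness and boundedness assumptions of Section 2. We assume no convexity, no monotonicity, and no potential. If $m\ge C/\varepsilon$, the number of evaluations of each cost function obeys the following bounds, whose constants do not depend on $m$ or on the number of variables.

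| Case | Our method | Every method, in the worst case |
|---|---|---|
| $d\le2$ | $O(N)$ | $\Omega(N)$ |
| $d=3$ | $O(N\log^2(1/\varepsilon))$ | $\Omega(N)$ |
| $d\ge4$, $q=2$ | $O(\varepsilon^{-(d-1)})$ | $\Omega(\varepsilon^{-(d-1)})$ |
| $d\ge4$, $q>2$ | $O(N^{(d-1)/2}\log(1/\varepsilon))$ | $\Omega(N^{(d-1)/2})$ |

Thus, with up to three aggregate quantities, an equilibrium costs essentially as many evaluations as one minimization. The condition on $m$ cannot be removed. For precision $c/m$ we prove that no dimension-free bound exists, even when $d=1$.

Several ingredients are classical. The convexifying effect of many small players goes back to the Shapley–Folkman lemma [23]. Searches over the possible values of the aggregate were used for games with finitely many actions in [11, 15]. Liu, Oudjane, and Wan [17] proved the existence of approximate equilibria of large nonconvex aggregative games and gave an algorithm for a class of congestion games. These works concern global best responses, which evaluations of a general nonconvex cost cannot supply at a dimension-free price. We locate the aggregate by bisection guided by the topological degree, as in [8, 14]. Our lower bounds use the results of [6, 9] and the path construction of [13].

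Bisection visits $O(\varepsilon^{-(d-1)})$ values of the aggregate. Running a scalar method at each of them costs $O(\varepsilon^{-(d-1)}N)$ evaluations. For cubic regularization and $d=3$ this is $O(\varepsilon^{-7/2})$, whereas our bound is $O(\varepsilon^{-3/2}\log^2(1/\varepsilon))$. The saving comes from choosing the order of the warm starts adaptively. Warm starts along a grid were analyzed for strongly convex multiobjective problems in [2], and high-order methods that keep a list of points in [10]. Our order is defined by prices that solve a discrete version of the linearized Monge–Ampère equation [4]. Its matrix is known from semi-discrete optimal transport [16], and the estimate that we prove for it is related to the Sobolev inequalities of [24].

**Notation**

The Euclidean norm and the associated operator norms are written $\|\cdot\|$.

The cardinality of a finite set $A$ is $|A|$, and its indicator function is $\mathbf 1_A$.

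The letters $c$ and $C$ stand for positive constants that may change from line to line.

Symbols introduced inside a proof are local to that proof.

## 2 Main results

Let $Z=[0,1]^d$. The players are divided into $r\le m$ classes, and $i(j)$ is the class of player $j$. The players of class $i$ have the cost $f_i:\mathbb R^{n_i}\times\mathbb R^d\to\mathbb R$, the feasible set

$$\Omega_i=\{x\in\mathbb R^{n_i}: h_{E,i}(x)=0,\ h_{I,i}(x)\le0\},$$

and the contribution $a_i:\mathbb R^{n_i}\to\mathbb R^d$, with $a_i(\Omega_i)\subset Z$. All these functions are continuously differentiable. The case $r=m$, in which all the players are different, is allowed.

Given feasible points $x_1,\dots,x_m$, let $\hat z=\frac1m\sum_j a_{i(j)}(x_j)$. Player $j$, of class $i$, wishes to minimize

$$J_j(x)=f_i\Big(x,\ \hat z+\frac{a_i(x)-a_i(x_j)}{m}\Big)$$

over $\Omega_i$. For $x\in\Omega_i$ and $g\in\mathbb R^{n_i}$, define

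$$\operatorname{res}_i(x,g)=\min\big\{\|g+h_{E,i}'(x)^T\lambda+h_{I,i}'(x)^T\mu\| : \mu\ge0,\ \mu^Th_{I,i}(x)=0\big\}.$$

This function is $1$-Lipschitz in $g$. We say that $(x_1,\dots,x_m)$ is an *$\varepsilon$-equilibrium* if $\operatorname{res}_{i(j)}(x_j,\nabla J_j(x_j))\le\varepsilon$ for all $j$.

From now on, $p$ is a positive integer, $\beta\in[0,1]$, $q=p+\beta\ge2$, $\varepsilon\in(0,1/2]$, and $L,H,\Delta>0$. The following assumptions are made for every class $i$.

**A1.** For each $(\bar x,\bar z)\in\Omega_i\times Z$ there is a continuously differentiable model $M_i^{\bar x,\bar z}$ such that, for all $(x,z)\in\Omega_i\times Z$ and $D=\|(x,z)-(\bar x,\bar z)\|$,

$$|f_i(x,z)-M_i^{\bar x,\bar z}(x,z)|\le LD^q,\qquad \|\nabla_xf_i(x,z)-\nabla_xM_i^{\bar x,\bar z}(x,z)\|\le LD^{q-1}.$$

**A2.** For all $x$ in the convex hull of $\Omega_i$ and all $z,z'\in Z$,

$$\|a_i'(x)\|\le H,\qquad\|\nabla_zf_i(x,z)\|\le H,\qquad \|\nabla f_i(x,z)-\nabla f_i(x,z')\|\le H\|z-z'\|.$$

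**A3.** A point $(x_i^0,z^0)\in\Omega_i\times Z$ is given, and $f_i\ge f_i(x_i^0,z^0)-\Delta$ on $\Omega_i\times Z$.

**A4.** A constraint qualification holds at every point of $\Omega_i$.

Taylor polynomials of order $p$ satisfy A1 when the derivatives of order $p$ are $\beta$-Hölder on the convex hull of $\Omega_i\times Z$. An *evaluation* of $f_i$ at $(\bar x,\bar z)$ returns $f_i(\bar x,\bar z)$, $\nabla_zf_i(\bar x,\bar z)$, and the model. As in [5, 18], work that involves only models and constraints is not counted. The contributions $a_i$ are regarded as known, like the constraints.

For each class we keep the list $\mathcal A_i$ of evaluated points, initially $\{(x_i^0,z^0)\}$, and the function

$$\phi_i(z)=\min_{(\bar x,\bar z)\in\mathcal A_i}\big\{f_i(\bar x,\bar z)+\nabla_zf_i(\bar x,\bar z)^T(z-\bar z)+H\|z-\bar z\|^2\big\}-H\|z\|^2. \tag{3}$$

This function is a minimum of affine functions whose gradients belong to $[-3H,3H]^d$. It can only decrease when the list grows. Define

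$$\rho=\frac12\Big(\frac{\varepsilon}{4(2q+1)L}\Big)^{\frac1{q-1}},\qquad \delta=\min\{L\rho^q,\ H\rho^2/2\}. \tag{4}$$

Since $q\ge2$, we have $1/\delta=O(N)$. The first algorithm performs one regularized step with the aggregate frozen at $z$.

**Algorithm 2.1**

A class $i$ and a point $z\in Z$ are given.

**Step 1.** Let $(\bar x,\bar z)\in\mathcal A_i$ attain the minimum in (3). If $\|z-\bar z\|>\rho$, set $x\leftarrow\bar x$ and go to Step 4.

**Step 2.** With $\Theta(x)=M_i^{\bar x,\bar z}(x,z)+2L\|(x,z)-(\bar x,\bar z)\|^q$, find $x\in\Omega_i$ such that

$$\Theta(x)\le\Theta(\bar x)\quad\text{and}\quad\operatorname{res}_i(x,\nabla\Theta(x))\le\varepsilon/4. \tag{5}$$

**Step 3.** If $\|(x,z)-(\bar x,\bar z)\|\le2\rho$, define the *response* $x_i(z)=x$ and return.

**Step 4.** Evaluate $f_i$ at $(x,z)$, add this point to $\mathcal A_i$, and return.

The conditions (5) can always be met. By A1 and A3, $\Theta$ is coercive on $\Omega_i$, so it has a global minimizer there. By A4, this minimizer satisfies (5). Note that a return at Step 3 requires no evaluation.

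**Theorem 2.1** *If Algorithm 2.1 returns at Step 3, then*

$$\operatorname{res}_i\big(x_i(z),\nabla_xf_i(x_i(z),z)\big)\le\varepsilon/2. \tag{6}$$

*If it returns at Step 4, then $\phi_i(z)$ decreases by at least $\delta$. Along any sequence of calls, the total decrease of $\phi_i$ at any fixed point of $Z$ is at most $\Delta+2dH$.*

*Proof* Let $D=\|(x,z)-(\bar x,\bar z)\|$. By A1, $\|\nabla\Theta(x)-\nabla_xf_i(x,z)\|\le(2q+1)LD^{q-1}$. If $D\le2\rho$, this is at most $\varepsilon/4$, and (6) follows from (5).

By A2, for the pair that attains the minimum in (3),

$$\phi_i(z)+H\|z\|^2\ge f_i(\bar x,z)+\frac H2\|z-\bar z\|^2. \tag{7}$$

After Step 4, the left-hand side of (7) is at most $f_i(x,z)$. If Step 4 is reached from Step 1, the decrease is therefore at least $H\rho^2/2$. Otherwise, $\|z-\bar z\|\le\rho$ and $D>2\rho$. Then, by A1 and (5),

$$f_i(x,z)\le\Theta(x)-LD^q\le\Theta(\bar x)-LD^q\le f_i(\bar x,z)+3L\rho^q-2^qL\rho^q\le f_i(\bar x,z)-L\rho^q.$$

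In both cases the decrease is at least $\delta$.

Finally, $\phi_i(z)+H\|z\|^2$ is initially at most $f_i(x_i^0,z^0)+2dH$. By (7) and A3, it is never smaller than $f_i(x_i^0,z^0)-\Delta$. □

We will need responses at many points $z$. Moving from one point to another may increase $\phi_i$, and each increase may have to be paid for with new evaluations. The next theorem provides prices that select the points in a favorable order.

Let $k\ge2$. A function on $\mathbb R^k$ is called *admissible* if it is the minimum of finitely many affine functions with gradients in $[-1,1]^k$. Put $\omega(0)=0$ and, for $\alpha\in(0,1]$,

$$\omega(\alpha)=\alpha\log(e/\alpha)\ \text{ if }k=2,\qquad \omega(\alpha)=\alpha^{2/k}\ \text{ if }k\ge3.$$

The function $\omega$ is increasing, and $\omega(\alpha)/\alpha$ is nonincreasing and at least $1$. Moreover, $\sum_{l\ge0}\omega(2^{-l}\alpha)\le C\omega(\alpha)$, where $C$ depends only on $k$.

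**Theorem 2.2** *For each $k\ge2$ there is $c_k\ge1$ with the following property. Let $S\subset[0,1]^k$ have $K\ge1$ elements. Then there are $S'\subset S$, with $|S'|\ge3K/4$, and functions $u_U:S\to\mathbb R$, one for each $U\subset S'$, such that:*

*(i) if $|U|\ge K/4$ and $\phi$ is admissible, every minimizer of $\phi+u_U$ over $S$ belongs to $U$;*

*(ii) $|\min_S u_U|\le c_k$;*

*(iii) if $U\subset V\subset S'$, then $0\le u_U-u_V\le c_k\,\omega(|V\setminus U|/K)$ on $S$.*

*Proof* Write $S=\{t_1,\dots,t_K\}$ and $Y=[0,1]^k$. We identify functions on $S$ with vectors, and set $\langle v,w\rangle=\frac1K\sum_iv_iw_i$ and $\mathbf 1=\mathbf 1_S$. All the constants in this proof depend only on $k$.

*The operator.* By the Minkowski-type theorem of [1], there are numbers $\pi_1,\dots,\pi_K$ such that each of the polytopes

$$Y_i=\{y\in Y: t_i^Ty-\pi_i\ge t_j^Ty-\pi_j\text{ for all }j\}$$

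has volume $1/K$. These cells cover $Y$ and have disjoint interiors. Let $dA$ denote $(k-1)$-dimensional area. For $i\ne j$, define

$$F_{ij}=Y_i\cap Y_j,\qquad c_{ij}=\frac{\operatorname{area}(F_{ij})}{\|t_i-t_j\|},\qquad b_i=K\operatorname{area}(Y_i\cap\partial Y).$$

Then $\langle b,\mathbf 1\rangle=2k$. The outer unit normal $\mathbf n$ of $Y_i$ on $F_{ij}$ is $(t_j-t_i)/\|t_j-t_i\|$. Since the integral of $\mathbf n$ over $\partial Y_i$ vanishes,

$$\sum_{j\ne i}c_{ij}(t_j-t_i)=-\int_{Y_i\cap\partial Y}\mathbf n\,dA. \tag{8}$$

Define $(\mathcal Lv)_i=K\sum_{j\ne i}c_{ij}(v_j-v_i)$. Then

$$\langle w,(I-\mathcal L)v\rangle=\langle w,v\rangle+\sum_{i<j}c_{ij}(w_i-w_j)(v_i-v_j). \tag{9}$$

Hence $I-\mathcal L$ is symmetric and positive definite. Let $\mathcal E(v)=\langle v,(I-\mathcal L)v\rangle$ and $R=(I-\mathcal L)^{-1}$. At an index where $v$ is minimal we have $(\mathcal Lv)_i\ge0$, so

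$$v_i\ge((I-\mathcal L)v)_i. \tag{10}$$

Consequently, $R$ maps nonnegative vectors to nonnegative vectors. Also $R\mathbf 1=\mathbf 1$ and, by symmetry, $\langle Rv,\mathbf 1\rangle=\langle v,\mathbf 1\rangle$.

*The prices.* Define

$$u_U=R(b-16k\,\mathbf 1_U).$$

Then $u_U\ge-16k$ and $\langle u_U,\mathbf 1\rangle=2k-16k|U|/K$. This proves (ii).

Let $\phi$ be admissible. After adding a constant, we may assume that $-k\le\phi\le0$ on $S$. If $g$ is the gradient of an affine piece that is active at $t_i$, then $\phi(t_j)-\phi(t_i)\le g^T(t_j-t_i)$ for all $j$. Since $|g^T\mathbf n|\le1$ on $\partial Y$, (8) gives $\mathcal L\phi\le b$. Therefore, $v=\phi+u_U$ satisfies

$$(I-\mathcal L)v\ge-k\mathbf 1-16k\,\mathbf 1_U.$$

If $v$ had a minimizer outside $U$, (10) would give $\min v\ge-k$. But $\min v\le\langle v,\mathbf 1\rangle\le-2k$ when $|U|\ge K/4$. This proves (i).

Since $u_U-u_V=16kR\mathbf 1_{V\setminus U}$, it remains to choose $S'$ so that

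$$R\mathbf 1_A\le C\omega(|A|/K)\quad\text{for all }A\subset S'. \tag{11}$$

*The set $S'$.* Let $\nu$ be the measure that equals $\|t_i-t_j\|\,dA$ on each $F_{ij}$, $i<j$. By (8),

$$\nu(Y)=\sum_{i<j}c_{ij}\|t_i-t_j\|^2=\sum_i\int_{Y_i\cap\partial Y}t_i^T\mathbf n\,dA\le k.$$

Call $y\in Y$ *good* if, for every $s>0$, the ball with center $y$ and radius $s$ has $\nu$-measure at most $\Lambda s^k$. By the Hardy–Littlewood maximal inequality, the other points occupy a volume of at most $C\nu(Y)/\Lambda$. Fix $\Lambda$, depending only on $k$, so that this volume is at most $1/8$. Let $S'$ consist of the points $t_i$ for which at least half of the volume of $Y_i$ is good. Then $|S'|\ge3K/4$.

*An energy inequality.* We claim that, for $A\subset S'$, $\alpha=|A|/K$, and $v\ge0$,

$$\langle v,\mathbf 1_A\rangle^2\le C_1\,\alpha\,\omega(\alpha)\,\mathcal E(v). \tag{12}$$

Regard $v$ as the function on $Y$ that equals $v_i$ on $Y_i$. We adapt the potential estimate of [12, Lemma 7.16]. For almost all pairs $y,y'\in Y$, the difference $v(y)-v(y')$ is at most the sum of $|v_i-v_j|$ over the facets $F_{ij}$ crossed by the segment $[y,y']$. For fixed $y$, the points $y'$ for which $F_{ij}$ is crossed lie in a cone with apex $y$, radius $\sqrt k$, and solid angle at most $\int_{F_{ij}}\|y-\zeta\|^{1-k}dA(\zeta)$. Integrating over $y'$ we obtain, for almost all $y$,

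$$v(y)\le\langle v,\mathbf 1\rangle+C\sum_{i<j}|v_i-v_j|\int_{F_{ij}}\|y-\zeta\|^{1-k}dA(\zeta).$$

Let $E$ be the set of good points in the cells of $A$. Its volume is at most $\alpha$. Put $\kappa(\zeta)=\int_E\|y-\zeta\|^{1-k}dy$. Integration over $E$ and the Cauchy–Schwarz inequality give

$$\frac12\langle v,\mathbf 1_A\rangle\le\int_Ev\le\alpha\langle v,v\rangle^{1/2}+C\Big(\sum_{i<j}c_{ij}(v_i-v_j)^2\Big)^{1/2}\Big(\int\kappa^2d\nu\Big)^{1/2}. \tag{13}$$

If $y$ is good and $\psi\ge0$ is nonincreasing, then

$$\int\psi(\|y-\zeta\|)\,d\nu(\zeta)\le\Lambda k\int_0^\infty\psi(s)s^{k-1}ds.$$

If $\zeta$ is at least as close to $y$ as to $y'$, then $\|y'-\zeta\|\ge\max\{\|y-\zeta\|,\|y-y'\|/2\}$. Using this fact and its symmetric counterpart, we have, for distinct $y,y'\in E$,

$$\int\|y-\zeta\|^{1-k}\|y'-\zeta\|^{1-k}d\nu(\zeta)\le2\Lambda k\int_0^{\sqrt k}\max\{s,\|y-y'\|/2\}^{1-k}ds.$$

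The right-hand side is at most $C\|y-y'\|^{2-k}$ if $k\ge3$, and at most $C\log(8/\|y-y'\|)$ if $k=2$. The integral of this bound over $y'\in E$ does not exceed its integral over the ball of volume $\alpha$ centered at $y$, which is at most $C\omega(\alpha)$. Integrating also over $y\in E$, we get $\int\kappa^2d\nu\le C\alpha\omega(\alpha)$. Since $\alpha\le\omega(\alpha)$, (12) follows from (13).

*Proof of (11).* We use Stampacchia's level set argument [22]. Let $v=R\mathbf 1_A$ and $\alpha=|A|/K$. For $s\ge0$, define

$$w_s=\max\{v-s,0\},\qquad A_s=\{t_i\in A:v_i>s\},\qquad \alpha(s)=|A_s|/K.$$

Comparing the terms of (9) one by one,

$$\mathcal E(w_s)\le\langle w_s,(I-\mathcal L)v\rangle=\langle w_s,\mathbf 1_{A_s}\rangle. \tag{14}$$

By (14) and (12), applied to $A_s$, we have $\langle w_s,\mathbf 1_{A_s}\rangle\le C_1\alpha(s)\omega(\alpha(s))$. So, for $s'>s$,

$$(s'-s)\,\alpha(s')\le C_1\alpha(s)\,\omega(\alpha(s)).$$

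Set $s_0=0$ and $s_{l+1}=s_l+2C_1\omega(2^{-l}\alpha)$. By induction, $\alpha(s_l)\le2^{-l}\alpha$. Thus $A_{s_l}$ is empty for large $l$, and then (14) gives $w_{s_l}=0$. Hence $v\le s_l\le C\omega(\alpha)$, which is (11). □

The prices depend only on the point sets, so their construction requires no evaluations.

We can now describe the method. Let $\tau$ be the largest number of the form $2^{-l}$, $l=0,1,\dots$, such that $H\sqrt d\,\tau\le\varepsilon/2$. Consider the grid of mesh $\tau$ in $Z$. A *wall* of a box $B$ is either a facet of $B$ or the section of $B$ by a hyperplane that bisects one of its sides orthogonally. The following algorithm computes responses at all the grid points of a wall. Once defined, a response is never changed.

**Algorithm 2.2**

A class $i$, a box $B$ whose longest side has length $s$, and a wall $W$ of $B$ are given.

**Step 1.** Let $S$ be the set of grid points of $W$ at which $x_i(\cdot)$ is not yet defined. If $S$ is empty, return.

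**Step 2.** If $d\le2$, take the points of $S$ in their order along $W$, call Algorithm 2.1 at each of them until its response is defined, and return.

**Step 3.** Regard $S$ as a subset of $[0,1]^{d-1}$ by translating $W$ and scaling it by $1/s$. Obtain $S'$ and the prices from Theorem 2.2. Set $U\leftarrow S'$.

**Step 4.** Choose $z\in S$ that minimizes $\phi_i+3Hs\,u_U$, and call Algorithm 2.1 at $z$. If $x_i(z)$ has been defined, remove $z$ from $U$.

**Step 5.** If $|U|\ge|S|/4$, go to Step 4. Otherwise, go to Step 1.

When all the classes have responses at a grid point $v$, we set

$$\Phi(v)=v-\frac1m\sum_{j=1}^ma_{i(j)}\big(x_{i(j)}(v)\big).$$

We extend $\Phi$ by multilinear interpolation to each grid cell, and to each face of a cell, at whose vertices it is defined. The extension is continuous, although responses at neighboring grid points may be far apart.

**Algorithm 2.3**

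Evaluate each $f_i$ at $(x_i^0,z^0)$ and set $B\leftarrow Z$.

**Step 1.** Apply Algorithm 2.2 to every class and every facet of $Z$. If $\Phi$ has a zero $z^*\in\partial Z$, go to Step 4.

**Step 2.** If $B$ is a grid cell, find a zero $z^*\in B$ of $\Phi$ and go to Step 4. Otherwise, let $W$ be a wall that bisects a longest side of $B$, and apply Algorithm 2.2 to $W$ for every class. If $\Phi$ has a zero $z^*\in W$, go to Step 4.

**Step 3.** Replace $B$ with one of its two halves on whose boundary $\Phi$ has nonzero topological degree. Go to Step 2.

**Step 4.** Let $\mathcal V$ be the vertex set of the smallest cell or face that contains $z^*$. Find a vertex of the polytope of the arrays $(w_{jv})_{1\le j\le m,\,v\in\mathcal V}$ that satisfy

$$w\ge0,\qquad\sum_{v}w_{jv}=1\text{ for all }j,\qquad\frac1m\sum_{j,v}w_{jv}\,a_{i(j)}\big(x_{i(j)}(v)\big)=z^*. \tag{15}$$

For each player $j$, choose $v_j$ with $w_{jv_j}>0$, and let $x_j$ be the response of class $i(j)$ at $v_j$. Stop.

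**Theorem 2.3** *Assume that A1–A4 hold, and let $C_0=Hd^{3/2}+H^2$. Then Algorithm 2.3 is well defined and stops at an $(\varepsilon+C_0/m)$-equilibrium.*

*Proof* In the coordinates of Step 3 of Algorithm 2.2, the function $\phi_i/(3Hs)$ is admissible. By Theorem 2.2(i), the point chosen at Step 4 of that algorithm belongs to $U$, so it has no response yet. By Theorem 2.1, only finitely many calls to Algorithm 2.1 can be made at a grid point. Hence Algorithm 2.2 terminates.

We use the homotopy invariance and the additivity of the Brouwer degree, which depends only on boundary values. On $\partial Z$ we have $\Phi(z)=z-y(z)$ with $y(z)\in Z$. Suppose that $\Phi$ has no zero there, and let $z_c$ be the center of $Z$. For $t\in(0,1]$, the point $(1-t)y(z)+tz_c$ is interior to $Z$, so it differs from $z$. Thus $\Phi$ has the degree of $z-z_c$, which is $1$.

By additivity, Step 3 can always be executed. If $B$ is a grid cell, $\Phi$ is defined on $B$ and has nonzero degree, so it has a zero in $B$. Therefore Step 4 is reached.

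Since $\Phi(z^*)=0$, assigning the interpolation weights of $z^*$ to every player gives a solution of (15). A vertex of (15) has at most $m+d$ positive entries, and every player has at least one. So at most $d$ players have more than one. It follows that the aggregate $\hat z$ of the output satisfies $\|\hat z-z^*\|_\infty\le d/m$. Hence

$$H\|\hat z-v_j\|\le H\sqrt d\,(\tau+d/m)\le\varepsilon/2+Hd^{3/2}/m. \tag{16}$$

For a player $j$ of class $i$,

$$\nabla J_j(x_j)=\nabla_xf_i(x_j,\hat z)+\frac1ma_i'(x_j)^T\nabla_zf_i(x_j,\hat z).$$

By A2 and (16), this vector differs from $\nabla_xf_i(x_j,v_j)$ by at most $\varepsilon/2+C_0/m$. The result follows from (6). □

In particular, if $m\ge2C_0/\varepsilon$, running the method with $\varepsilon/2$ in place of $\varepsilon$ gives an $\varepsilon$-equilibrium. When the subproblems are solved globally, the output also has a local optimality property of order $q$.

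**Corollary 2.1** *Assume that A1–A4 hold and that Step 2 of Algorithm 2.1 always computes a global minimizer of $\Theta$ over $\Omega_i$. Then, for every player $j$ and every $x\in\Omega_{i(j)}$,*

$$J_j(x_j)\le J_j(x)+3L\,(2\rho+\|x-x_j\|)^q+\Big(\frac\varepsilon2+\frac{C_0}m\Big)\|x-x_j\|.$$

*Thus, if $m\ge C_0/\varepsilon$, no deviation of length at most $\rho$ gains more than $O(\rho^q)$.*

*Proof* Let $i=i(j)$, and consider the subproblem that produced $x_j$. By A1 and the test at Step 3 of Algorithm 2.1,

$$f_i(x_j,v_j)\le\Theta(x_j)\le\Theta(x)\le f_i(x,v_j)+3L(2\rho+\|x-x_j\|)^q.$$

By A2, replacing $v_j$ with $\hat z$ changes $f_i(x,v_j)-f_i(x_j,v_j)$ by at most $H\|\hat z-v_j\|\,\|x-x_j\|$. Also, $|J_j(x)-f_i(x,\hat z)|\le H^2\|x-x_j\|/m$. Now apply (16). □

We turn to the number of evaluations.

**Theorem 2.4** *Assume that A1–A4 hold, and let $N$ be given by (2). The number of evaluations of each $f_i$ made by Algorithm 2.3 is at most*

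$$C\cdot\begin{cases}N,& d\le2,\\ N\log^2(1/\varepsilon),& d=3,\\ N^{(d-1)/2},& d\ge4,\ q=2,\\ N^{(d-1)/2}\log(1/\varepsilon),& d\ge4,\ q>2,\end{cases}$$

*where $C$ depends only on $d$, $q$, $L$, $H$, and $\Delta$.*

*Proof* Fix a class and write $\phi=\phi_i$. Consider a call to Algorithm 2.2, and put $\theta=3Hs$. The final point $z^*$ belongs to every box $B$. So, at all times,

$$|\phi(z)-\phi(z^*)|\le d\theta\quad\text{for all }z\in W. \tag{17}$$

There are $2d$ initial walls, with $s=1$, and at most $d$ further walls for each of the values $s=1,1/2,1/4,\dots$. Consequently,

$$\sum_{\text{walls}}\theta\le12dH. \tag{18}$$

Assume first that $d\le2$. The value of $\phi$ at the current point decreases by at least $\delta$ with each evaluation. The moves along $W$ increase it by at most $\theta$ in total. By (17), the number of evaluations on $W$ is at most $(D+(2d+1)\theta)/\delta$, where $D$ is the decrease of $\phi(z^*)$ during the call. By Theorem 2.1, these decreases add up to at most $\Delta+2dH$. With (18), we get $O(1/\delta)=O(N)$ evaluations.

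Assume now that $d\ge3$, and let $k=d-1$. Call a *phase* the work done between two consecutive executions of Step 1 of Algorithm 2.2. Consider a phase with $|S|=K$. Let $\ell$ be the largest integer in $\{1,\dots,K\}$ such that

$$c_k\theta\,\omega((\ell-1)/K)\le\delta/2,$$

and put $\alpha=\ell/K$. Divide the phase into consecutive blocks. Each block, except possibly the last, ends as soon as $\ell$ points have been removed from $U$ in that block. Let $V$ be the value of $U$ at the start of the current block, and define

$$P=\min_S(\phi+\theta u_V).$$

When a point $z$ is chosen at Step 4, we have $|V\setminus U|\le\ell-1$. By Theorem 2.2(iii),

$$\phi(z)+\theta u_V(z)\le\phi(z)+\theta u_U(z)=\min_S(\phi+\theta u_U)\le P+\delta/2.$$

By Theorem 2.1, each evaluation therefore decreases $P$ by at least $\delta/2$. The quantity $P$ can increase only when a new block starts. This happens at most $1/\alpha$ times, and each increase is at most $c_k\theta\omega(\alpha)$. Moreover, by (17) and Theorem 2.2(ii), $|P-\phi(z^*)|\le(d+c_k)\theta$.

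Let $D$ be the decrease of $\phi(z^*)$ during the phase. Since $\omega(\alpha)/\alpha\ge1$, the phase makes at most

$$\frac2\delta\Big(D+(2d+3c_k)\,\theta\,\frac{\omega(\alpha)}{\alpha}\Big) \tag{19}$$

evaluations. Again, the terms $D$ of all the phases add up to at most $\Delta+2dH$.

It remains to bound the sum $\Sigma$ of the ratios $\omega(\alpha)/\alpha$ over the phases of one wall. A phase defines responses at more than half of the points of $S$, and initially $K=O(\varepsilon^{-k})$. Hence $K$ decreases geometrically, and there are $O(\log(1/\varepsilon))$ phases.

If $k=2$, then $\omega(\alpha)/\alpha\le\log(eK)$. So $\Sigma=O(\log^2(1/\varepsilon))$.

If $k\ge3$, then $\omega(\alpha)/\alpha\le K^{1-2/k}$. So $\Sigma=O(\varepsilon^{-(k-2)})$, which is $O(N^{k/2-1})$ when $q=2$.

If $k\ge3$ and $q>2$, we use the maximality of $\ell$. Either $\alpha=1$ or $c_k\theta\alpha^{2/k}>\delta/2$. Thus

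$$\omega(\alpha)/\alpha\le\max\{1,(2c_k\theta/\delta)^{k/2-1}\}=O(N^{k/2-1}),$$

and $\Sigma=O(N^{k/2-1}\log(1/\varepsilon))$.

Summing (19) over all the phases and using (18), we obtain the stated bounds. □

The last two theorems are lower bounds. They hold for every algorithm, deterministic or randomized, that obtains information about the costs only through evaluations, even if an evaluation returns the derivatives of all orders. The games used in the proofs satisfy A1 with Taylor models, because of the following scaling property:

$$\begin{gathered}\text{if the derivatives of $g$ of orders $2,\dots,p+1$ are bounded by $C$, then, for every $\sigma>0$,}\\ \text{the $p$-th derivative of $\sigma^qg(x/\sigma)$ is $\beta$-Hölder with constant $2C$.}\end{gathered} \tag{20}$$

For $p=1$ this is immediate, since then $\beta=1$. For $p\ge2$, the $p$-th derivatives at $x$ and $x'$ differ by at most $2C\sigma^\beta\min\{1,\|x-x'\|/\sigma\}\le2C\|x-x'\|^\beta$.

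**Theorem 2.5** *Fix $d$, $p$, and $\beta$, with $q\ge2$. There are positive constants $L,H,\Delta,c,\varepsilon_0,m_0$ such that the following holds for all $\varepsilon\le\varepsilon_0$ and $m\ge m_0$. Suppose that an algorithm makes at most $Q$ evaluations and returns an $\varepsilon$-equilibrium, with probability at least $2/3$, for every unconstrained game with $m$ players and one class that satisfies A1–A3. Then*

$$Q\ge c\,N^{\max\{1,(d-1)/2\}}.$$

*For $d\ge3$, games with $2d$ variables per player suffice for this conclusion.*

*Proof* Let $d\le2$. For each integer $T\ge1$, Carmon, Duchi, Hinder, and Sidford [6, Section 5] construct a random smooth function $g$, in sufficiently high dimension, with the following properties. It satisfies $g(0)-\inf g\le12T$. Its derivatives of each order $l\ge2$ are bounded by a constant that depends only on $l$. For every algorithm, with probability at least $1/2$, the first $T$ queries all satisfy $\|\nabla g\|>1/2$.

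Take $\sigma=(2\varepsilon)^{1/(q-1)}$, $T=\lfloor\sigma^{-q}\rfloor$, $f(x,z)=\sigma^qg(x/\sigma)$, and a constant contribution. By (20), A1–A3 hold with fixed constants. Counting the output of one player as an additional query, we obtain $Q\ge T\ge cN$.

Let now $d\ge3$. We use the following result of Chen and Teng [9]. Let $\Gamma=\{-G,\dots,G\}^d$, and consider the maps $b:\Gamma\to\{0,\pm e_1,\dots,\pm e_d\}$ such that

$$y+b(y)\in\Gamma,\qquad \|b(y)-b(y')\|_\infty\le1\ \text{ whenever }\|y-y'\|_\infty\le1.$$

Every such map has a zero. For fixed $d$ and large $G$, a randomized algorithm that finds a zero needs, in the worst case, an expected number of at least $cG^{d-1}$ queries to $b$.

Extend $b$ to $\mathbb Z^d$ by projecting the argument onto $\Gamma$. Fix a smooth function $\chi\ge0$, with compact support in $(-1,1)^d$, whose integer translates add up to $1$. Define

$$\hat b(\zeta)=\sum_{y\in\mathbb Z^d}\chi(\zeta-y)\,b(y).$$

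The derivatives of $\hat b$ are bounded independently of $b$ and $G$. At any point, they are determined by at most $2^d$ values of $b$. No two nonzero values among these are opposite, so

$$\|\hat b(\zeta)\|_1=1\quad\text{unless }b(y)=0\text{ for some }y\text{ with }\|y-\zeta\|_\infty<1. \tag{21}$$

Moreover, $\hat b_l(\zeta)\le0$ if $\zeta_l\ge G$, and $\hat b_l(\zeta)\ge0$ if $\zeta_l\le-G$.

Put $h=1/(8G)$, $\sigma=h^{2/q}$, and $\psi(t)=\sqrt{1+t^2}$. Fix a smooth odd function $\kappa$ such that $0\le\kappa'\le1$, $|\kappa|\le1/2$, and $\kappa(t)=t$ for $|t|\le1/4$. Writing $x=\sigma(\xi,w)\in\mathbb R^{2d}$ and $z_l=\frac12+h\zeta_l$, define

$$f(x,z)=\sum_{l=1}^d\psi\big(h(\xi_l-\zeta_l)\big)+h^2\sum_{l=1}^d\psi\big(w_l-\hat b_l(\xi)\big),\qquad a(x)_l=\frac12+\kappa\big(h(\xi_l+w_l)\big).$$

Since $h\le\sigma$, the first sum and $a$ have bounded derivatives of every positive order with respect to $(x,z)$. The second term does not depend on $z$ and is covered by (20), because $h^2=\sigma^q$. Thus A1–A3 hold with constants independent of $b$ and $G$, starting from $x^0=0$ and the center of $Z$. The contribution $a$ does not depend on $b$.

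Let $\theta>0$ be a small constant, depending only on $d$. Let $G$ be the largest integer such that $\varepsilon\le\theta h^2/\sigma$. Then $G\ge cN^{1/2}$ for small $\varepsilon$.

Consider an $\varepsilon$-equilibrium, let $\zeta$ correspond to its aggregate, and let $x_j=\sigma(\xi,w)$ be the point of any player. Put $u_l=\psi'(h(\xi_l-\zeta_l))/h$ and $v_l=\psi'(w_l-\hat b_l(\xi))$. Then

$$\nabla J_j(x_j)=\frac{h^2}\sigma\Big(u-\hat b'(\xi)^Tv-\frac1mDu,\ \ v-\frac1mDu\Big),$$

where $D$ is diagonal with entries in $[0,1]$. Let $C_b$ be a bound for $\|\hat b'\|$, and let $m\ge m_0=2(1+C_b)$. We have

$$\|v\|\le\theta+\|u\|/m,\qquad \|u\|\le\theta+C_b\|v\|+\|u\|/m.$$

Hence $\|u\|\le2(1+C_b)\theta$ and $\|v\|\le2\theta$. Now $|t|\le2|\psi'(t)|$ whenever $|\psi'(t)|\le1/2$. So, for small $\theta$, $\|\xi-\zeta\|\le2\|u\|$ and $\|w-\hat b(\xi)\|\le2\|v\|$. We may therefore fix $\theta$ so that every player satisfies

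$$\|\xi+w-\zeta-\hat b(\zeta)\|\le\frac1{2d}.$$

Since $h\zeta_l$ is the average of the numbers $\kappa(h(\xi_l+w_l))$ over the players,

$$\big|h\zeta_l-\kappa\big(h\zeta_l+h\hat b_l(\zeta)\big)\big|\le\frac h{2d}. \tag{22}$$

If $|\zeta_l|\le G$, the left-hand side of (22) equals $h|\hat b_l(\zeta)|$. If $\zeta_l>G$, it is at least $h|\hat b_l(\zeta)|$, because $-1\le\hat b_l(\zeta)\le0$ and $\kappa(t)\le t$ for $t\ge0$. The case $\zeta_l<-G$ is symmetric. So $\|\hat b(\zeta)\|_1\le1/2$ and, by (21), $2^d$ further queries reveal a zero of $b$ in $\Gamma$.

Thus a zero is found and verified, with probability at least $2/3$, using at most $2^d(Q+1)$ queries. Repeating until success and applying [9], we get $Q\ge cG^{d-1}\ge cN^{(d-1)/2}$. □

Theorem 2.5 shows that the exponents of Theorem 2.4 are optimal. We now show that the term $C_0/m$ of Theorem 2.3 has the right order. The vector field in the proof is a smooth version of the path construction of [13], arranged so that one scalar aggregate is enough to generate it.

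**Theorem 2.6** *Fix $d\ge1$, $p$, and $\beta$, with $q\ge2$. There are positive constants $L,H,\Delta,c$ with the following property. For all $m\ge2$, all $Q\ge1$, and every algorithm that makes at most $Q$ evaluations, there is a game satisfying A1–A4 on which the algorithm fails to return a $(c/m)$-equilibrium with probability at least $1/2$. The game has $m$ players, at most three classes, only bound constraints, and $O(Q^2)$ variables per player.*

*Proof* Let $T=4Q+4$. Divide the coordinates of $\mathbb R^n$ into $T+5$ blocks of size $32(Q+1)$. For $j=0,\dots,T+4$, let $e_j$ be a coordinate vector chosen uniformly and independently in block $j$. The constants below do not depend on $Q$, on $m$, or on these choices.

*A hidden curve.* Let $\chi(t)=\exp(-1/(4-t^2))$ for $|t|<2$, and $\chi(t)=0$ otherwise. Fix a smooth nondecreasing function $R$ with $R(t)=t$ for $t\le2$ and $R(t)=3$ for $t\ge4$. Define $\gamma(t)=te_0$ for $-5\le t\le1$, and

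$$\gamma(t)=R(t)\frac{\sum_j\chi(t-j-2)e_j}{\|\sum_j\chi(t-j-2)e_j\|}\quad\text{for }0<t\le T+5.$$

The two formulas agree on $(0,1]$. For $t>0$, $\gamma(t)$ involves only the vectors $e_j$ with $t-4<j<t$. For $t\ge1$, we have $\|\gamma\|\le3$ and $\gamma^T\gamma'\ge0$.

For $t>1$, at least two consecutive coefficients are positive. Since $(\log\chi)''<0$, their ratio is strictly monotone, with nonzero derivative. Thus $\gamma$ is an injective immersion. For $t\ge4$, increasing $t$ by one only shifts the indices. Points whose parameters differ by at least $4$ are at distance at least $1$. By compactness, the derivatives of $\gamma$ are bounded and $\|\gamma(t)-\gamma(t')\|\ge c\min\{1,|t-t'|\}$.

Consequently, there is a constant $s_0\in(0,1/12]$ such that each point of the *tube*

$$\{\gamma(t)+y:\ -4<t<T+4,\ y^T\gamma'(t)=0,\ \|y\|<6s_0\}$$

has a unique representation of this form. Write $t=t(x)$ and $s=s(x)=\|y\|$. Apply the implicit function theorem to $(x-\gamma(t))^T\gamma'(t)=0$. If $s_0$ is small, it shows that $t$ and $s^2$ are smooth, with derivatives bounded by constants. Moreover, $\nabla t$ is a positive multiple of the unit tangent $\mathbf t=\gamma'/\|\gamma'\|$, with $\|\nabla t\|\ge c_1>0$. For $s>0$, $\nabla s=y/s$ is orthogonal to $\mathbf t$.

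*A field that is small only near the end of the curve.* Choose smooth functions $\alpha$, $P$, and $A$ as follows.

- The function $\alpha$ takes values in $[0,1]$, vanishes outside $[-2,T+1]$, is nondecreasing on $[-2,-1]$, and equals $1$ on $[-1,T]$. Its two transitions have fixed shapes.
- The function $P$ equals $4/c_1$ on $[0,s_0]$, equals $-\eta$ on $[2s_0,3s_0]$, and vanishes beyond $4s_0$. On $[3s_0,4s_0]$ it is $-\eta$ times a fixed cutoff. Here $\eta>0$ is a small constant.
- The function $A$ is nondecreasing, is constant near $0$, vanishes beyond $3s_0$, and satisfies $A'\ge|P'|+5$ on $[s_0,2s_0]$. In particular, $A\le-P$ on $[0,s_0]$.

Define

$$g_0(x)=\tfrac12\|x\|^2+\alpha(t)\big[A(s)+\tfrac12P(s)\sin2t\big],\qquad b(x)=-2\alpha(t)P(s)\cos t.$$

Let $g(x)$ be $\sin t$ times a smooth cutoff in $(t,s)$ that equals $1$ on $[-2,T+1]\times[0,4s_0]$ and vanishes outside $[-3,T+2]\times[0,5s_0]$. Outside the tube, set $g_0=\frac12\|x\|^2$ and $b=g=0$. The functions $g_0-\frac12\|x\|^2$, $b$, $g$, and their derivatives of each order are bounded by constants. In the tube, the field $V=\nabla g_0+b\nabla g$ equals

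$$V=x+\big[\alpha'(A+\tfrac12P\sin2t)-\alpha P\big]\nabla t+\alpha\,(A'+\tfrac12P'\sin2t)\nabla s.$$

We claim that

$$\|V(x)\|\ge c_2=\min\{s_0,\eta c_1\}\quad\text{unless $x$ is in the tube and }t(x)>T. \tag{23}$$

If $x$ is outside the tube or $s\ge3s_0$, then $\|x\|\ge3s_0$, because the straight part of the curve passes through the origin. In this case $\|V-x\|\le C\eta$, which is at most $s_0$ for small $\eta$. The remaining points with $t\le T$ fall into four cases.

- If $s\le s_0$, then $V^T\mathbf t\le\gamma^T\mathbf t-4\alpha\le-1$. Indeed, $\gamma^T\mathbf t=t$ for $t\le-1$, while $\alpha=1$ and $\gamma^T\mathbf t\le3$ for $t\ge-1$.
- If $s_0\le s\le3s_0$ and $t\le1$, then $V^T\nabla s\ge x^T\nabla s=s\ge s_0$.
- If $s_0\le s\le2s_0$ and $t\ge1$, then $V^T\nabla s\ge5-\|x\|\ge1$.
- If $2s_0\le s\le3s_0$ and $t\ge1$, then $V^T\mathbf t=\gamma^T\mathbf t+\eta\|\nabla t\|\ge\eta c_1$.

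This proves (23). Let $C_b$ be a bound for $|b|$. Replacing $(g_0,g,b)$ with $(g_0-C_bg,\ 2C_bg,\ (b+C_b)/(2C_b))$ does not change $V$, so we may assume that $0\le b\le1$.

*The game.* Player 1 chooses $(x,w)\in\mathbb R^n\times[0,1]$, and player 2 chooses $v\in[0,1]$. They contribute $w$ and $v$ to the first component of the aggregate. All the other contributions, and the costs of the other players, are zero. Let

$$f_1(x,w,z)=\frac1m\Big[g_0(x)-wg(x)+\tfrac12(w-b(x))^2\Big]+z_1g(x),\qquad f_2(v,z)=\frac{3v^2}{2m}-z_1v.$$

With all the starting points at the origin, A1–A4 hold with fixed constants. Since $\hat z_1=(w+v)/m$,

$$mJ_1=g_0(x)+vg(x)+\tfrac12(w-b(x))^2,\qquad mJ_2=\tfrac12v^2-wv.$$

As $b(x)$ and $w$ belong to $[0,1]$, a $(c/m)$-equilibrium satisfies

$$|w-b(x)|\le c,\qquad|v-w|\le c,\qquad\|\nabla g_0(x)+v\nabla g(x)-(w-b(x))\nabla b(x)\|\le c.$$

Hence $\|V(x)\|<c_2$ if $c$ is small enough. By (23), $x$ is in the tube and $t(x)>T$.

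*The end of the curve is not found.* Say that $x$ *hits* the index $j$ if $\|x\|\le4$ and $x^Te_j\ge1$. For $t\ge4$, the point $\gamma(t)$ has norm $3$ and at most four nonzero coordinates, so one of them is at least $3/2$. Thus, for each integer $l\ge0$, a point of the tube with $t(x)\ge4l+4$ hits an index larger than $4l$. If $x$ hits no such index, the answer to an evaluation at $x$ can be computed from $e_0,\dots,e_{4l+4}$ alone.

Run the algorithm with its $(l+1)$-th evaluation answered in this way, for $l=0,\dots,Q-1$. Regard the output $x$ as query number $Q+1$. In this run, query number $l+1$ is independent of the vectors $e_j$ with $j>4l$. A point of norm at most $4$ has at most $16$ coordinates that are at least $1$. So that query hits an index larger than $4l$ with probability at most $16/(32(Q+1))$.

With probability at least $1/2$, this happens for no $l$. In that case the run coincides with the true one, and the output is not a point of the tube with $t(x)\ge T$. Some fixed choice of the vectors $e_j$ therefore makes the algorithm fail with probability at least $1/2$. □

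## 3 Conclusions

The complexity analysis of regularization methods rests on sufficient descent, which is available in scalar and multiobjective optimization [3, 5, 7, 18, 19] but not in a general game. In aggregative games, descent can be recovered by freezing the aggregate. The values already computed define the concave function (3), and its concavity allows one to change the aggregate many times while losing little of the descent obtained. For precision above a constant times $1/m$, this yields the optimal exponent for every $d$ and every $q\ge2$. Below a smaller constant times $1/m$, dimension-free bounds do not exist.

Our bounds count evaluations only. The method also solves subproblems at $O(\varepsilon^{-(d-1)})$ grid points and computes cells and degrees, and the constants depend on $d$. It is therefore meant for expensive costs and few aggregate quantities. Unlike the method of [5], it uses the smoothness constants, and the case $p=1$, $\beta<1$ is not covered. We do not know whether the logarithmic factors in Theorem 2.4 are necessary. In particular, it remains open whether three aggregate quantities are asymptotically more expensive than two.
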